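\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cnt}{\mathrm{count}}
\newcommand{\eps}{\varepsilon}
\newcommand{\first}{\mathrm{FIRST}}
\newcommand{\EQ}{\mathrm{EQ}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Order-Insensitive Queries Are Counting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint is usually imposed on a tractable probabilistic model by compiling it in the model's own variable order. Probabilistic generating circuits (PGCs) have no such order. We prove that they nevertheless support, in quasi-polynomial time, every constraint that compiles in a non-negligible fraction of orders. The reason is a structure theorem. If a function of $n$ binary variables has a decision diagram of width $w$ in a $\delta$ fraction of all orders, then it is computed exactly, on every input, by $\mathrm{polylog}(nw/\delta)$ adaptive questions of the form ``how many of these variables are true?''. The theorem extends to weighted and approximate decision diagrams. Because it uses no cancellation, it also gives constrained marginal inference for decomposable probabilistic circuits of any structure, and constrained MAP inference for deterministic ones. Up to the polynomial, the dependence on $w$ and $\delta$ is necessary, and at $\delta=2^{-n^{\gamma}}$ inference is \#P-hard even for determinantal point processes. We also obtain a converse to the principle that exchangeability yields tractability.
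\end{abstract}

\section{Introduction}

A tractable probabilistic model is only as useful as the queries it can answer. Beyond marginals, we often want the probability of a logical constraint, or the distribution obtained by imposing that constraint. The standard method compiles the constraint into a decision diagram \citep{bryant} or a circuit, and multiplies it with the model. The product is efficient when the two are \emph{compatible}, meaning that they take the variables apart in the same way \citep{pipat,atlas}.

\citet{pgc} introduced probabilistic generating circuits (PGCs), which contain both decomposable probabilistic circuits (PCs) and determinantal point processes (DPPs). They closed by asking which further queries PGCs support, and where the boundary of tractable inference lies. Compatibility is of no help here. A PGC may use each variable many times and rely on cancellation, so it offers no order to compile in. The standard positive results concern queries that are explicitly built from counts and per-variable weights: budget and partition constraints \citep{celis}, and Hamming weights and virtual evidence \citep{limits}.

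These queries compile in every order, for an evident reason. Other queries might compile in many orders for reasons unrelated to counting. This leads to the question that we study: \emph{If a query can be compiled without a carefully chosen variable order, is it tractable for models that have no order at all?}

We answer yes, up to quasi-polynomial factors, by showing that counting is always the reason. Suppose that a function has small width in at least an inverse quasi-polynomial fraction of orders. We prove that it is computed by a \emph{counting tree} of polylogarithmic depth: a decision tree whose nodes ask for the number of true variables in a set. No symmetry is assumed, and the function may need exponential width in other orders.

The proof rests on two observations. First, counting queries can search an arbitrary input for a few short, typical partial assignments, and when the search fails it reveals many variables. Second, these few partial assignments can act as a buffer. By modifying the buffer and then restoring it, we can rearrange half of the variables freely, provided that a logarithmic number of counts is preserved.

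Section~\ref{sec:trees} defines counting trees and explains how to do inference with them. Section~\ref{sec:main} states the structure theorem and develops its proof. Section~\ref{sec:beyond} extends the theorem and shows where it must stop. Section~\ref{sec:exch} relates it to exchangeability and to streaming, and Section~\ref{sec:conclusion} discusses what remains. Full proofs are in the Appendix.

\section{Counting Trees}
\label{sec:trees}

In this section we first measure how sensitive a query is to the variable order. We then define counting trees and show that their inference cost depends only on their depth and the size of the model. Logarithms are to base $2$, and we assume $n,w\geq 2$ and $0<\delta\leq 1$.

\subsection{Queries and Their Width}

A \emph{query} is a function $f:\{0,1\}^V\to\R$ on a set $V$ of $n$ variables. Answering it on a distribution means computing $\E[f(X)]$. A query with values in $\{0,1\}$ is a \emph{constraint}. For $A\subseteq V$ and $u\in\{0,1\}^A$, we write $f|_u$ for the function of the remaining variables obtained by fixing $A$ to $u$.

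\begin{defn}
\label{def:width}
Assignments $u,v\in\{0,1\}^A$ are \emph{equivalent}, written $u\approx v$, if $f|_v=\lambda f|_u$ for some $\lambda>0$. The \emph{width} of $A$ is the number of equivalence classes. The width of an order of $V$ is the largest width of any of its prefixes.
\end{defn}

For a constraint we can always take $\lambda=1$. An ordered binary decision diagram (OBDD) with $s$ nodes then shows that its order has width at most $s$. The factor $\lambda$ lets the definition also cover decision diagrams with positive edge weights.

\begin{defn}
A query is \emph{$(w,\delta)$-compilable} if at least a $\delta$ fraction of all orders of its variables have width at most $w$. A family of queries is \emph{order-insensitive} if it is $(w,\delta)$-compilable with $\log(w/\delta)$ polylogarithmic in $n$.
\end{defn}

Classifying functions by their fraction of good orders is a familiar theme in the study of OBDDs \citep{wegener}. Table~\ref{tab:examples} lists four examples. Our running example is $\first$, which holds when some variable is true and the first true variable has an odd index. In any order it suffices to remember the smallest true index seen so far.

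\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
\toprule
Constraint & $w$ & $\delta$ & Good orders\\
\midrule
Any function of $\sum_i x_i$ & $n+1$ & $1$ & all\\
$\first$ & $n+1$ & $1$ & all\\
Multiplexer: $a$ address bits select one of $2^a$ data bits & $2^a+2$ & $n^{-a}$ & address first\\
$\EQ_r$: $x_i=x_{r+i}$ for $1\leq i\leq r$ & $3$ & $1/(2r)!$ & pair by pair\\
\bottomrule
\end{tabular}
\caption{Four $(w,\delta)$-compilable constraints. The first three are order-insensitive.}
\label{tab:examples}
\end{table}

\subsection{Representing Queries by Counts}

For $A\subseteq V$, let $\cnt_A(x)=\sum_{i\in A}x_i$. Asking for this number is a \emph{counting query}.

\begin{defn}
A \emph{counting tree} is a rooted tree with two kinds of nodes:
\begin{enumerate}
\item an inner node is labeled by a set $A\subseteq V$ and branches on the value of $\cnt_A(x)$;
\item a leaf is labeled by a function $c\prod_i\lambda_i^{x_i}$, with $c\in\R$ and all $\lambda_i>0$.
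\end{enumerate}
The tree computes $f$ if, for every $x$, the label of the leaf that $x$ reaches evaluates to $f(x)$. The tree is \emph{plain} if all leaf labels are constants.
\end{defn}

Continuing the example, $\first$ has a plain counting tree of depth $\lceil\log n\rceil+1$. We check whether any variable is true, and then locate the first one by binary search.

\subsection{Tractable Inference with Counting Trees}

The generating polynomial of a distribution is $g(z)=\sum_x\Pr(x)\prod_i z_i^{x_i}$. A PGC is a circuit of weighted sums and products that computes $g$; its weights may be negative. A PC instead computes $\Pr(x)$ from the inputs $x_i$ and $1-x_i$, using non-negative weights. A PC is \emph{decomposable} if the children of each product have disjoint scopes. It is \emph{smooth} if the children of each sum have equal scopes, and \emph{deterministic} if they have disjoint supports. The size of a circuit is its number of edges, and running times count arithmetic operations.

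\begin{prop}
\label{prop:inference}
Let $f$ have a counting tree of depth $q$, and let $N=(n+1)^q$.
\begin{enumerate}
\item Given the tree and a PGC of size $m$, we can compute $\E[f]$ in time $m\cdot\mathrm{poly}(n,N)$. If $f\geq0$ and $\E[f]>0$, then the distribution proportional to $f(x)\Pr(x)$ has a PGC of size $O((m+n)N^2)$.
\item If $f\geq0$ and $\Pr$ has a smooth and decomposable PC of size $m$, then $f(x)\Pr(x)$ has one of size $O(mN^3)$. It is deterministic if the original PC is.
\end{enumerate}
\end{prop}

Both parts use standard techniques. The first is polynomial interpolation, as in \citet{celis}. The second splits each node of the PC according to the counts within its scope.

\section{Counting Trees Subsume Order-Insensitive Queries}
\label{sec:main}

We now know that shallow counting trees are tractable. Our main result is that every order-insensitive query has one.

\begin{thm}
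\label{thm:main}
Every $(w,\delta)$-compilable query $f$ on $n$ variables is computed by a counting tree of depth at most
\[
q=O\bigl(\log^4 w\,\log^2 n+\log^2 w\,\log(1/\delta)\,\log n\bigr).
\]
If $f$ is a constraint, the tree is plain. Given $w$ and $\delta$, the tree can be built in $n^{O(q)}$ steps. A step may evaluate $f$, or test whether two partial assignments are equivalent and return their factor $\lambda$.
\end{thm}

When a constraint is given as an OBDD in any one order, each such step takes polynomial time \citep{bryant}. Proposition~\ref{prop:inference} now answers our question.

\begin{cor}
\label{cor:inference}
Every order-insensitive query can be answered exactly on every PGC of size $m$ in time $m\cdot2^{\mathrm{polylog}(n)}$, after preprocessing that depends only on the query. Each of the following classes is closed under conditioning on an order-insensitive constraint, with the same quasi-polynomial growth in size: PGCs, smooth decomposable PCs, and smooth deterministic decomposable PCs.
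\end{cor}

For the last class this also gives constrained MAP inference, since MAP is tractable on deterministic decomposable PCs \citep{choi}.

The proof of Theorem~\ref{thm:main} proceeds in phases. Each phase eliminates an $\Omega(1/\log w)$ fraction of the remaining variables. Throughout, we fix
\[
\eps=\tfrac1{50},\qquad k=\lceil 50\log w\rceil,\qquad b=k-1,\qquad T=\lfloor 50\ln(1/\delta)\rfloor+1.
\]

\subsection{Typical Blocks Can Flip Most Variables}

We first remove the dependence on $\delta$. Call a function \emph{locally narrow} if all but an $\eps$ fraction of the $k$-element subsets of its variables have width at most $w$.

\begin{lem}
\label{lem:prefix}
Let $f$ be $(w,\delta)$-compilable.
\begin{enumerate}
\item Every function obtained from $f$ by fixing variables is $(w,\delta)$-compilable.
\item If $f$ has at least $Tk$ variables, there is a set $P$ of fewer than $Tk$ variables such that $f|_u$ is locally narrow for every $u\in\{0,1\}^P$.
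\end{enumerate}
\end{lem}

For the rest of this section, $h$ is a function on a variable set $U$, and $\approx$ refers to $h$. A \emph{literal} is a statement $x_i=a$ with $i\in U$ and $a\in\{0,1\}$. A \emph{block} is a sequence $\beta$ of $b$ literals on distinct variables. We also view it as an assignment to those variables.

\begin{defn}
Let $\beta$ be a block on the variable set $B$, and let $\Phi\subseteq U$. We say that $\beta$ \emph{serves $i$ within $\Phi$} if $i\notin B$ and, for each $a\in\{0,1\}$, there is a $\beta'\in\{0,1\}^B$ that agrees with $\beta$ outside $\Phi$ and satisfies
\[
(\beta,\;x_i=a)\approx(\beta',\;x_i=1-a).
\]
When $\Phi=U$, we just say that $\beta$ serves $i$.
\end{defn}

In words, a flip of $x_i$ in either direction can be offset by a change inside the block, whatever the other variables are.

Given also a set $F\subseteq U$ of forbidden variables, we define the \emph{defect} $\theta(\beta)$ of a sequence of $b$ literals. It is $1$ if $\beta$ repeats a variable or uses a variable in $F$. Otherwise,
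\[
\theta(\beta)=\frac{|\{i\in\Phi:\ \beta\text{ does not serve $i$ within }\Phi\}|}{|U|}.
\]

\begin{lem}
\label{lem:typical}
If $h$ is locally narrow and $|U|\geq 50k(k+|F|)$, then the mean defect of a sequence of $b$ independent uniform literals is at most $4\eps$.
\end{lem}

The reason is that an equivalence class carries at most $\log w$ bits. On average it can therefore determine only $\log w$ of the $k$ variables involved.

\subsection{Finding Typical Blocks in an Arbitrary Input}

Lemma~\ref{lem:typical} concerns random values, but our tree must be correct on every input. The all-zero input to $\first$, for example, contains no useful block at all. However, one counting query recognizes that input. The next lemma shows that this alternative is always available.

\begin{lem}
\label{lem:search}
Let $\theta$ be any non-negative function on sequences of $b$ literals over $U$, with mean $\mu$. There is a procedure that makes at most $b(\lceil\log|U|\rceil+2)$ counting queries to an unknown $x\in\{0,1\}^U$ and then does one of the following:
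\begin{enumerate}
\item it returns a sequence $\beta$ of literals, all true in $x$, with $\theta(\beta)\leq2\mu$;
\item it returns the values in $x$ of at least $|U|/b$ variables.
\end{enumerate}
\end{lem}

This is the method of conditional expectations, except that the input decides which literals are available. At each step many literals would be acceptable. If none of them is true, we have learned all of their variables.

\subsection{Exchanging Variables Through a Small Buffer}

It remains to turn local equivalences into a global one. We choose one block $\beta_0$ to be the \emph{core}. A flip of an outside variable is offset by a change to the core. The other blocks form a \emph{buffer}, which absorbs that change so that the core can be used again.

\begin{lem}
\label{lem:exchange}
Let $\beta_0,\beta_1,\dots,\beta_M$ be blocks on pairwise disjoint variable sets. Let $D$ be a set of variables of $\beta_0$, each served by at least $b(b+1)$ of $\beta_1,\dots,\beta_M$. Let $G$ be a set of variables outside all the blocks, each served by $\beta_0$ within $D$.

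Then there are vectors $\alpha_i\in\{-1,0,1\}^D$ and numbers $\lambda_i>0$, for $i\in G$, with the following property. If $x,y\in\{0,1\}^U$ both extend all the blocks and agree outside $G$, then
\[
\sum_{i\in G}\alpha_ix_i=\sum_{i\in G}\alpha_iy_i
\quad\Longrightarrow\quad
h(y)=h(x)\prod_{i\in G}\lambda_i^{\,y_i-x_i}.
\]
If $h$ is a constraint, all $\lambda_i$ can be taken to be $1$.
\end{lem}

The inputs $x$ and $y$ may differ in $\Omega(n)$ places, while we will use only $O(\log^2 w)$ blocks. What keeps the buffer from overflowing is the order in which we make the flips. We choose it with the Steinitz lemma, which \citet{ew} use in a similar way to bound the state space of an integer program. The borrowing and restoring of the blocks also recalls catalytic computation \citep{catalytic}.

A phase of the tree now runs as follows. We apply Lemma~\ref{lem:prefix}, and then use Lemma~\ref{lem:search} to look for a buffer and a core. If a search fails, we fix the variables that it revealed. Otherwise Lemma~\ref{lem:exchange} applies to a set $G$ containing half of the variables. We learn $\sum_{i\in G}\alpha_ix_i$ with at most $2b$ counting queries, and fix $G$ to any assignment with the same sum.

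Two remarks help to place Theorem~\ref{thm:main}.

1. Counting queries are themselves $(n+1,1)$-compilable, and so is each bit of a count. Hence polylogarithmic-depth decision trees that may test \emph{arbitrary} order-insensitive constraints compute exactly the same constraints as polylogarithmic-depth counting trees. In this sense counting is complete for order-insensitive inference.

2. The conclusion cannot be strengthened to small width in every order. The multiplexer is order-insensitive, but its set of data bits has width $2^{2^a}$.

\section{Beyond Exact and Order-Insensitive Queries}
\label{sec:beyond}

Theorem~\ref{thm:main} assumes exact equivalences and many good orders. In this section we relax the first assumption and show that the second is needed.

\subsection{Approximate Equivalence}

Call $u,v\in\{0,1\}^A$ \emph{$\eta$-close} if there is a $\lambda>0$ such that $f|_v(y)=\lambda e^{t(y)}f|_u(y)$ for all $y$, with $|t(y)|\leq\eta$. The \emph{$\eta$-width} of $A$ is the least number of parts in a partition of $\{0,1\}^A$ into sets of pairwise $\eta$-close assignments. The $\eta$-width of an order is again the maximum over its prefixes.

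\begin{thm}
\label{thm:approx}
Suppose that at least a $\delta$ fraction of orders have $\eta$-width at most $w$. Then a counting tree with the depth bound of Theorem~\ref{thm:main} computes a function $\tilde f$ such that, for every $x$,
\[
f(x)=e^{t(x)}\tilde f(x)\qquad\text{with}\qquad |t(x)|\leq\lceil50\log w\rceil\,n\,\eta .
\]
\end{thm}

For $f\geq0$ this gives a relative approximation of $\E[f]$ on every PGC, however small that expectation is.

The theorem covers queries whose state is continuous. Suppose that in a given order $f$ is computed by a hidden Markov model with $d$ states, whose non-zero forward weights lie in $[e^{-R},e^R]$. Rounding the logarithms of those weights shows that the order has $\eta$-width at most $(2R/\eta+2)^d$.

\subsection{Separating Examples}

\begin{prop}
\label{prop:limits}
\leavevmode
\begin{enumerate}
\item On $n=2r$ variables, $\EQ_r$ is both $(2^r+1,1)$-compilable and $(3,1/n!)$-compilable. Every counting tree for it has depth at least $r/(2\log(r+1))$.
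\item For every $\gamma>0$, it is \#P-hard to compute the probability of a $(3,2^{-n^\gamma})$-compilable constraint under a DPP.
\item Any fixed list of counts that determines $\first$ has length at least $\lfloor n/2\rfloor/\log(n+1)$.
\end{enumerate}
\end{prop}

Part 1 shows that the depth must grow polynomially in both $\log w$ and $\log(1/\delta)$. Part 3 shows that adaptivity is needed even when every order is good.

Part 2 complements Corollary~\ref{cor:inference} and locates a boundary for constraints of polynomial width. If the fraction of good orders is $2^{-n^{o(1)}}$, inference on every polynomial-size PGC takes time $2^{n^{o(1)}}$. If the fraction may be as small as $2^{-n^\gamma}$ for some fixed $\gamma>0$, inference is \#P-hard.

\section{Counting Trees, Exchangeability and Streaming}
\label{sec:exch}

So far $f$ has been a query, but it can also be a probability mass function. Its width then counts the states of a sufficient statistic for predicting the unread variables from those already read.

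A distribution is \emph{partially exchangeable} with respect to a statistic if assignments with the same value of the statistic are equally likely. \citet{niepert} showed that partial exchangeability with respect to suitable statistics, such as counts, makes inference tractable. Theorem~\ref{thm:main} gives a converse, up to per-variable weights.

\begin{cor}
\label{cor:exch}
Let a probability mass function be $(w,\delta)$-compilable, and let $q$ be as in Theorem~\ref{thm:main}. Then it is a mixture of at most $(n+1)^q$ distributions with disjoint supports. Each of them is a product distribution conditioned on the values of at most $q$ counts.
\end{cor}

The closest earlier results that we know come from streaming. \citet{ganguly} and \citet{lnw} showed that algorithms which tolerate insertions and deletions can be replaced by linear sketches. For deterministic algorithms that compute total functions on $\mathbb{Z}^n$, \citet{kp} showed that short streams suffice. These proofs find inputs that lead to the same state and take a quotient by their differences. Our proof starts from the same idea of collisions.

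In our setting, however, each variable is binary and is read once. A collision can be neither cancelled nor repeated, and by Proposition~\ref{prop:limits} no short fixed list of counts suffices. Lemmas~\ref{lem:search} and~\ref{lem:exchange} supply the missing ability to cancel and repeat. Without deletions, \citet{mud} showed that deterministic streaming algorithms for symmetric total functions can be given mergeable states, but those states need not be counts. Algebraic counterparts of our question, which compare branching programs that are small in every order with commutative ones, were studied by \citet{rt} and \citet{bt}. There cancellation is allowed, whereas a counting tree partitions the inputs.

A count can be maintained under deletions, and it can be added up across any division of the variables. Good behavior in a few orders therefore has consequences for every division.

\begin{cor}
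\label{cor:comm}
Let $f$ be a constraint.
\begin{enumerate}
\item Suppose that $f$ is $(w,\delta)$-compilable, and let $q$ be as in Theorem~\ref{thm:main}. For every division of the variables among $p$ players, $f$ has a deterministic protocol that broadcasts $O(pq\log n)$ bits. It also has a non-uniform $q$-pass streaming algorithm that uses $O(q\log n)$ bits and allows deletions.
\item Suppose that $f$ needs $C$ bits of deterministic communication under some division between two players. Let $L=c\,(C/\log^3n)^{1/4}$, for a small absolute constant $c>0$, and assume $L\geq1$. Then fewer than a $2^{-L}$ fraction of orders have width at most $2^L$.
\end{enumerate}
\end{cor}

Thus one hard partition of the variables forces almost every variable order to be bad.

\section{Conclusion and Perspectives}
\label{sec:conclusion}

We have shown that a query which compiles in a non-negligible fraction of variable orders is a shallow counting tree. It can therefore be answered on every PGC, and, if it is non-negative, multiplied with every decomposable PC regardless of structure.

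The result has limits. The running time is quasi-polynomial with a large exponent, and we do not know whether polynomial time is possible when $w$ and $1/\delta$ are polynomial. Order-insensitivity is also only a sufficient condition, so we have not classified all tractable queries. Finally, our hypothesis concerns diagrams that read the input once. Corollary~\ref{cor:comm} shows that shallow counting trees can be evaluated with few passes and little memory in every order. Whether every constraint with that property has a shallow counting tree is a natural next question.

\begin{thebibliography}{99}
\small

\bibitem[Bhargava and Tengse(2024)]{bt}
V.~Bhargava and A.~Tengse. Explicit commutative ROABPs from partial derivatives. In \emph{FSTTCS}, 2024.

\bibitem[Broadrick et~al.(2025)]{limits}
O.~Broadrick, S.~Agarwal, G.~Van den Broeck, and M.~Bl\"aser. The limits of tractable marginalization. In \emph{ICML}, 2025.

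\bibitem[Bryant(1986)]{bryant}
R.~E. Bryant. Graph-based algorithms for Boolean function manipulation. \emph{IEEE Transactions on Computers}, 35(8), 1986.

\bibitem[Buhrman et~al.(2014)]{catalytic}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman. Computing with a full memory: catalytic space. In \emph{STOC}, 2014.

\bibitem[Celis et~al.(2017)]{celis}
L.~E. Celis, A.~Deshpande, T.~Kathuria, D.~Straszak, and N.~K. Vishnoi. On the complexity of constrained determinantal point processes. In \emph{APPROX/RANDOM}, 2017.

\bibitem[Choi et~al.(2020)]{choi}
Y.~Choi, A.~Vergari, and G.~Van den Broeck. Probabilistic circuits: a unifying framework for tractable probabilistic models. Technical report, UCLA, 2020.

\bibitem[Eisenbrand and Weismantel(2018)]{ew}
F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In \emph{SODA}, 2018.

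\bibitem[Feldman et~al.(2010)]{mud}
J.~Feldman, S.~Muthukrishnan, A.~Sidiropoulos, C.~Stein, and Z.~Svitkina. On distributing symmetric streaming computations. \emph{ACM Transactions on Algorithms}, 6(4), 2010.

\bibitem[Ganguly(2008)]{ganguly}
S.~Ganguly. Lower bounds on frequency estimation of data streams. In \emph{CSR}, 2008.

\bibitem[Gillenwater(2014)]{gillenwater}
J.~Gillenwater. \emph{Approximate Inference for Determinantal Point Processes}. PhD thesis, University of Pennsylvania, 2014.

\bibitem[Grinberg and Sevast'yanov(1980)]{gs}
V.~S. Grinberg and S.~V. Sevast'yanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 14(2), 1980.

\bibitem[Kallaugher and Price(2020)]{kp}
J.~Kallaugher and E.~Price. Separations and equivalences between turnstile streaming and linear sketching. In \emph{STOC}, 2020.

\bibitem[Li et~al.(2014)]{lnw}
Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In \emph{STOC}, 2014.

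\bibitem[Niepert and Van den Broeck(2014)]{niepert}
M.~Niepert and G.~Van den Broeck. Tractability through exchangeability: a new perspective on efficient probabilistic inference. In \emph{AAAI}, 2014.

\bibitem[Ohsaka and Matsuoka(2020)]{om}
N.~Ohsaka and T.~Matsuoka. On the (in)tractability of computing normalizing constants for the product of determinantal point processes. In \emph{ICML}, 2020.

\bibitem[Pipatsrisawat and Darwiche(2008)]{pipat}
K.~Pipatsrisawat and A.~Darwiche. New compilation languages based on structured decomposability. In \emph{AAAI}, 2008.

\bibitem[Ramya and Tengse(2022)]{rt}
C.~Ramya and A.~Tengse. On finer separations between subclasses of read-once oblivious ABPs. In \emph{STACS}, 2022.

\bibitem[Vergari et~al.(2021)]{atlas}
A.~Vergari, Y.~Choi, A.~Liu, S.~Teso, and G.~Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. In \emph{NeurIPS}, 2021.

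\bibitem[Wegener(2000)]{wegener}
I.~Wegener. \emph{Branching Programs and Binary Decision Diagrams}. SIAM, 2000.

\bibitem[Zhang et~al.(2021)]{pgc}
H.~Zhang, B.~Juba, and G.~Van den Broeck. Probabilistic generating circuits. In \emph{ICML}, 2021.

\end{thebibliography}

\appendix
\section{Proofs}

We use two published results.

\medskip\noindent
\textbf{Steinitz lemma} \citep{gs}. Fix any norm on $\R^d$. Every finite family of vectors that have norm at most $1$ and sum to zero can be ordered so that all partial sums have norm at most $d$.

\medskip\noindent
\textbf{Products of DPPs} \citep{gillenwater,om}. Given rational positive semidefinite $r\times r$ matrices $L$ and $L'$, it is \#P-hard to compute $\sum_{S\subseteq\{1,\dots,r\}}\det(L_S)\det(L'_S)$. Here $L_S$ is the principal submatrix indexed by $S$. This result is used only in Proposition~\ref{prop:limits}.

\begin{proof}[Proof for Proposition~\ref{prop:inference}]
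The tree has at most $N$ leaves. Consider a leaf with label $c\prod_i\lambda_i^{x_i}$. It is reached exactly when $\cnt_{A_j}(x)=s_j$ for $j=1,\dots,d$, for some sets $A_j$, values $s_j$ and $d\leq q$.

Part 1. Vandermonde matrices are invertible, so for each $s\in\{0,\dots,n\}$ there are numbers $\gamma_{s,t}$ with
\[
\sum_{t=1}^{n+1}\gamma_{s,t}\,t^{r}=\mathbf 1[r=s]\qquad\text{for } r=0,\dots,n.
\]
The indicator function of the leaf is therefore $\prod_{j=1}^d\sum_t\gamma_{s_j,t}\,t^{\cnt_{A_j}(x)}$. Expand this product, multiply by the label, and sum over the leaves. The result is an expression $f(x)=\sum_\ell c_\ell\prod_ip_{\ell,i}^{x_i}$ with at most $N^2$ terms. Hence
\[
\sum_x f(x)\Pr(x)\prod_iz_i^{x_i}=\sum_\ell c_\ell\;g(p_{\ell,1}z_1,\dots,p_{\ell,n}z_n).
\]
The right side is a weighted sum of at most $N^2$ copies of the PGC with rescaled inputs. Its value at $z=(1,\dots,1)$ is $\E[f]$. Dividing by that value gives the required PGC.

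Part 2. At a constant factor in size, we may assume that every product has two children. Fix a leaf of the tree as above. For each PC node $v$ with scope $S$, and each $\sigma\in\{0,\dots,n\}^d$, we build a node that computes
\[
v_\sigma(x)=v(x)\cdot\prod_{i\in S}\lambda_i^{x_i}\cdot\mathbf 1\bigl[\cnt_{A_j\cap S}(x)=\sigma_j\text{ for all }j\bigr].
\]
If $v$ is an input, $v_\sigma$ is a non-negative multiple of $v$. If $v$ is a sum, smoothness shows that $v_\sigma$ is the same weighted sum of the children's nodes with index $\sigma$. If $v=v'v''$, decomposability gives $v_\sigma=\sum_{\sigma'+\sigma''=\sigma}v'_{\sigma'}v''_{\sigma''}$. This takes $O(mN^2)$ edges.

Now take the copy of the root with index $(s_1,\dots,s_d)$, weight it by $c$, and sum over all leaves with $c>0$. Since $f\geq0$, no input reaches a leaf with $c<0$. The result therefore computes $f(x)\Pr(x)$. It is smooth and decomposable, and has size $O(mN^3)$. The children of each new sum have disjoint supports. In each copy of an old sum, the supports of the children have only shrunk. So determinism is preserved.
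\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:prefix}]
Let $f'$ be obtained from $f$ by fixing the variables outside a set $V'$, and let $A\subseteq V$. Extend each assignment on $A\cap V'$ to $A$ using the fixed values. If two extensions are equivalent for $f$, the original assignments are equivalent for $f'$. Thus
\begin{equation}
\label{eq:restrict}
\text{the width of $A\cap V'$ for $f'$ is at most the width of $A$ for $f$.}
\end{equation}

Part 1. A uniform order of $V$ induces a uniform order of $V'$. Each prefix of the induced order is $A\cap V'$ for a prefix $A$ of the original order. The claim follows from \eqref{eq:restrict}.

Part 2. We claim that there is a set $P$, of size $jk$ for some $0\leq j<T$, such that $P\cup C$ has width at most $w$ for all but an $\eps$ fraction of the $k$-element sets $C\subseteq V\setminus P$. Suppose not, and reveal a uniform order $k$ variables at a time. In each of the first $T$ steps, whatever came before, the new prefix has width at most $w$ with probability less than $1-\eps$. The order then has width at most $w$ with probability less than $(1-\eps)^T\leq e^{-T/50}<\delta$, a contradiction. By \eqref{eq:restrict}, fixing this $P$ to any values gives a locally narrow function.
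\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:typical}]
Draw $k=b+1$ independent uniform literals. Let $\beta$ consist of the first $b$, and let the last be $x_i=a$. The probability that some variable repeats or lies in $F$ is at most $(k^2+k|F|)/|U|\leq\eps$. It therefore suffices to show that, conditioned on the $k$ variables being distinct,
\begin{equation}
\label{eq:serve}
\Pr\bigl[i\in\Phi\text{ and $\beta$ does not serve $i$ within }\Phi\bigr]\leq3\eps.
\end{equation}
Under this conditioning, the variables form a uniform $k$-element set $C$. Given $C$, the variable $i$ is uniform in $C$. The assignment $u=(\beta,x_i=a)$ is uniform in $\{0,1\}^C$ and independent of $i$. Since $h$ is locally narrow, $C$ has width more than $w$ with probability at most $\eps$.

Fix a set $C$ of width at most $w$. Call $j\in C\cap\Phi$ \emph{stuck at $u$} if there is no $v\approx u$ that agrees with $u$ outside $\Phi$ and has $v_j\neq u_j$. Fix the values of $u$ on $C\setminus\Phi$. The equivalence classes then partition $\{0,1\}^{C\cap\Phi}$ into at most $w$ parts. Let $p(u)$ be the uniform measure of the part containing $u$. All members of this part agree with $u$ on the variables that are stuck at $u$. So at most $\log(1/p(u))$ variables are stuck. The mean of $\log(1/p(u))$ is the entropy of the partition, which is at most $\log w$. Consequently,
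\[
\Pr[i\in\Phi\text{ and $i$ is stuck at }u]\leq\frac{\log w}{k}\leq\eps.
\]
If $i\in\Phi$ and $\beta$ does not serve $i$ within $\Phi$, then $i$ is stuck at $(\beta,x_i=0)$ or at $(\beta,x_i=1)$. Since $a$ is an independent uniform bit, this event has probability at most $2\eps$. Adding the probability that $C$ has width more than $w$ gives \eqref{eq:serve}.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:search}]
For a sequence $\sigma$ of at most $b$ literals, let $\bar\theta(\sigma)$ be the mean of $\theta$ over all completions of $\sigma$ to length $b$. We start from the empty sequence, for which $\bar\theta=\mu$. Given $\sigma$ of length less than $b$, let
\[
\mathcal L=\Bigl\{\text{literals }\ell:\ \bar\theta(\sigma\ell)\leq\bar\theta(\sigma)\big/\bigl(1-\tfrac1{2b}\bigr)\Bigr\}.
\]
By Markov's inequality, $\mathcal L$ contains at least a $1/(2b)$ fraction of the $2|U|$ literals. (If $\bar\theta(\sigma)=0$, it contains all of them.) So $|\mathcal L|\geq|U|/b$.

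Let $A_a$ be the set of variables $i$ for which the literal $x_i=a$ is in $\mathcal L$. We query $\cnt_{A_0}(x)$ and $\cnt_{A_1}(x)$.

Case 1. Suppose that $\cnt_{A_1}(x)=0$ and $\cnt_{A_0}(x)=|A_0|$. Then every literal in $\mathcal L$ is false. In particular, no two of them share a variable. We know the values of $|\mathcal L|$ variables, and we stop.

Case 2. Otherwise, we know a value $a$ such that $x_i=a$ for some $i\in A_a$. We find such an $i$ by halving $A_a$ at most $\lceil\log|U|\rceil$ times, with one counting query for each halving. We append the literal $x_i=a$ to $\sigma$.

If Case 2 occurs $b$ times, the resulting sequence $\beta$ is true in $x$, and $\theta(\beta)\leq\mu\,(1-\frac1{2b})^{-b}\leq2\mu$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:exchange}]
We transform $x$ into $y$ by a sequence of moves. Each move replaces part of the current assignment $\xi\in\{0,1\}^U$ by an equivalent partial assignment. It therefore multiplies $h(\xi)$ by a positive factor that does not depend on the rest of $\xi$. The reverse move divides by that factor. If $h$ is a constraint, we take every factor to be $1$.

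\emph{Core moves.} For each $i\in G$, fix an assignment $\beta_0^i$ that agrees with $\beta_0$ outside $D$ and satisfies $(\beta_0,x_i=0)\approx(\beta_0^i,x_i=1)$. The \emph{core move for $i$} replaces the left side by the right side. Let $\lambda_i$ be its factor, and let $\alpha_i\in\{-1,0,1\}^D$ be the restriction of $\beta_0-\beta_0^i$ to $D$.

\emph{Buffer moves.} For each $s\geq1$, each $j\in D$ served by $\beta_s$, and each $a\in\{0,1\}$, fix an equivalence
\[
(\beta_s,\;x_j=a)\approx(\beta_s^{j,a},\;x_j=1-a)
\]
together with its factor. We record each buffer block as either \emph{idle} or \emph{loaded}. At the start all are idle, and an idle block $s$ always has the values $\beta_s$.

Suppose that block $s$ is idle and serves $j$, and that $\xi_j=a$. We may \emph{load} the block by replacing the left side above with the right side. It then holds the \emph{charge} $(2a-1)e_j$, where $e_j\in\mathbb{Z}^D$ is the unit vector. At any later time when $\xi_j=1-a$, we may \emph{unload} it by the reverse move, which makes it idle again. The blocks are disjoint from each other and from $G$, so no other move changes their variables.

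Let $\chi\in\mathbb{Z}^D$ be the sum of the charges held. Loading and unloading both preserve $\xi_D+\chi$. We will never let two blocks hold opposite charges, so the number of loaded blocks is always $\|\chi\|_1$.

\emph{Toggling a core variable.} Suppose that $\|\chi\|_1<b(b+1)$. Let $j\in D$ and $\xi_j=a$. We can flip $\xi_j$ as follows.

Case 1. Some block holds the charge $-(2a-1)e_j$. It was loaded when $\xi_j$ was $1-a$, so it can be unloaded now. Doing so sets $\xi_j$ to $1-a$.

Case 2. No block holds that charge. At least $b(b+1)$ blocks serve $j$ and fewer than $b(b+1)$ are loaded, so one of them is idle. Loading it sets $\xi_j$ to $1-a$ and creates no pair of opposite charges.

\emph{Flipping a variable of $G$.} Suppose that the core has the values $\beta_0$ and that $\|\chi\|_1\leq b^2$. To change $\xi_i$ from $0$ to $1$, we make the core move for $i$ and then toggle core variables until the core is $\beta_0$ again. This subtracts $\alpha_i$ from $\chi$. To change $\xi_i$ from $1$ to $0$, we toggle core variables until the core is $\beta_0^i$ and then reverse the core move for $i$. This adds $\alpha_i$ to $\chi$.

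Either way there are at most $b$ toggles. Before each of them $\|\chi\|_1\leq b^2+b-1$, so all are possible. Afterwards the core has the values $\beta_0$.

\emph{Ordering the flips.} Consider the vectors $(y_i-x_i)\alpha_i$, for those $i\in G$ with $x_i\neq y_i$. By assumption they sum to zero. They have $\ell_1$-norm at most $b$, and they lie in a space of dimension $|D|\leq b$. By the Steinitz lemma, they can be ordered so that every partial sum has $\ell_1$-norm at most $b^2$.

Starting from $\xi=x$, we flip these variables in that order. Between flips, $\chi$ is the negative of a partial sum, so each flip is possible. At the end $\chi=0$. All buffer blocks are then idle, the core is $\beta_0$, and $\xi=y$.

Every load has been undone by the reverse of the same move, so the factors of the buffer moves cancel. The core moves contribute $\prod_{i\in G}\lambda_i^{y_i-x_i}$, as claimed.
\end{proof}

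\begin{proof}[Proof for Theorem~\ref{thm:main}]
Let $M=2b(b+1)$ and $n_0=Tk+50k(k+Mb)$. We describe the tree as a procedure that queries an unknown input $x$. It maintains a function $f'$, obtained from $f$ by fixing some variables, and a multiplier $\rho(x)=c\prod_i\lambda_i^{x_i}$ with $c>0$. Both depend only on the answers so far. The invariant is
\begin{equation}
\label{eq:invariant}
f(x)=\rho(x)\,f'(x)\qquad\text{for every $x$ consistent with the answers so far.}
\end{equation}
Here $f'$ reads only its remaining variables. The values at which the other variables were fixed need not be their values in $x$. Initially $f'=f$ and $\rho=1$. By Lemma~\ref{lem:prefix}, $f'$ is always $(w,\delta)$-compilable.

If $f'$ has fewer than $n_0$ variables, we query them one by one. By \eqref{eq:invariant}, this gives a valid leaf. Otherwise we run a phase with four steps.

\emph{Step 1.} Query each variable in the set $P$ of Lemma~\ref{lem:prefix}, and fix it to its value in $x$. This gives a locally narrow function $h$ on a set $U$ with $|U|\geq50k(k+Mb)$.

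\emph{Step 2.} For $s=1,\dots,M$, apply Lemma~\ref{lem:search} to the defect with $\Phi=U$, forbidding the variables of $\beta_1,\dots,\beta_{s-1}$. If a search returns the values of at least $|U|/b$ variables, fix those variables in $h$ to these values and end the phase. Otherwise, by Lemma~\ref{lem:typical}, it returns a sequence $\beta_s$ that is true in $x$ and has defect at most $8\eps$. Since $8\eps<1$, this sequence is a block, and it is disjoint from the earlier ones.

\emph{Step 3.} Let $\Phi$ consist of the variables that lie outside $\beta_1,\dots,\beta_M$ and are served by at least $M/2$ of them. Each block fails to serve at most $8\eps|U|$ variables. So at most $16\eps|U|$ variables are served by fewer than $M/2$ blocks. The blocks themselves contain $Mb\leq\eps|U|$ variables. Hence $|\Phi|\geq(1-17\eps)|U|$.

Apply Lemma~\ref{lem:search} once more, to the defect for this $\Phi$, forbidding the variables of $\beta_1,\dots,\beta_M$. If it returns the values of at least $|U|/b$ variables, fix them and end the phase. Otherwise it returns a block $\beta_0$ that is true in $x$, is disjoint from the other blocks, and has defect at most $8\eps$.

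\emph{Step 4.} Let $D$ be the set of variables of $\beta_0$ that lie in $\Phi$. Let $G$ be the set of $i\in\Phi$ that $\beta_0$ serves within $\Phi$, or equivalently within $D$. Then
\[
|G|\geq|\Phi|-8\eps|U|\geq(1-25\eps)|U|=|U|/2.
\]
Each variable of $D$ is served by at least $M/2=b(b+1)$ buffer blocks, and $G$ avoids all the blocks. So Lemma~\ref{lem:exchange} applies.

Each coordinate of $\sum_{i\in G}\alpha_ix_i$ is a difference of two counts, so we learn this vector with at most $2b$ queries. Choose an assignment $y_G\in\{0,1\}^G$ with the same vector, in a way that depends only on the answers. Lemma~\ref{lem:exchange} gives
\[
h(x)=h|_{y_G}(x)\prod_{i\in G}\lambda_i^{\,x_i-y_i}
\]
for every $x$ consistent with the answers. We set $f'=h|_{y_G}$ and multiply $\rho$ by the product above. This preserves \eqref{eq:invariant} and ends the phase.

\emph{Depth.} Since $b\geq2$, every phase multiplies the number of remaining variables by at most $1-1/b$. There are therefore $O(b\log n)$ phases. Each makes at most
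\[
Tk+(M+1)\,b\,(\lceil\log n\rceil+2)+2b=O\bigl(b\log(1/\delta)+b^3\log n\bigr)
\]
queries. The final step makes fewer than $n_0=O(b\log(1/\delta)+b^4)$ queries. As $b=O(\log w)$, the stated bound $q$ follows. For a constraint, $\rho=1$ throughout, so the tree is plain.

\emph{Construction.} An equivalence test for $f'$ is an equivalence test for $f$, with the fixed values added to both assignments. At any node, we can find $P$, all defects and their conditional means, and all $\alpha_i$ and $\lambda_i$ by enumerating partial assignments to $O(Tk)$ variables. We can find $y_G$ by dynamic programming over the at most $(2n+1)^b$ possible partial sums. If there is no such $y_G$, then no input reaches the node, and we label it $0$. This takes $n^{O(Tk)}$ steps per node. The tree has $n^{O(q)}$ nodes and $Tk=O(q)$, so the total is $n^{O(q)}$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:approx}]
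We repeat the proof of Theorem~\ref{thm:main}, reading $\approx$ as ``$\eta$-close'' and width as $\eta$-width. This relation is symmetric, and the proofs above never use transitivity. Statement \eqref{eq:restrict} still holds, because fixing variables preserves closeness. In the proof of Lemma~\ref{lem:typical}, we replace the equivalence classes by the parts of a partition that attains the $\eta$-width. Lemma~\ref{lem:search} is unchanged.

In Lemma~\ref{lem:exchange}, each move now introduces an additional factor between $e^{-\eta}$ and $e^{\eta}$. Flipping one variable of $G$ takes at most $b+1=k$ moves. So the conclusion of that lemma holds up to a factor between $e^{-k|G|\eta}$ and $e^{k|G|\eta}$. Along any path of the tree, the sets $G$ of different phases are disjoint. Hence \eqref{eq:invariant} holds up to a factor between $e^{-kn\eta}$ and $e^{kn\eta}$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:limits}]
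Part 1. After any prefix, either some pair has already been seen to differ, or the subfunction is determined by the values of the variables whose partners are unread. This gives width at most $2^r+1$ in every order, and width at most $3$ in an order that reads pair by pair.

Now take a counting tree of depth $q$. For $u\in\{0,1\}^r$, follow the path of the input $(u,u)$. At each query, record the contribution of each half of the input to the count. There are at most $(r+1)^{2q}$ possible records. If $u\neq v$ have the same record, then $(u,v)$ reaches the same leaf as $(u,u)$. This is impossible, because a leaf label is either zero everywhere or non-zero everywhere. So $(r+1)^{2q}\geq2^r$.

Part 2. Given $r\times r$ matrices $L$ and $L'$, choose $n\geq 2r$, polynomial in $r$, with $(2r)!\leq2^{n^\gamma}$. View $\EQ_r$ as a function of $n$ variables that ignores all but the first $2r$. It is $(3,2^{-n^\gamma})$-compilable, since only the relative order of those $2r$ variables matters.

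Take the DPP with the block-diagonal kernel $K=\mathrm{diag}(L,L',0)$, which gives a set $S$ the probability $\det(K_S)/\det(K+I)$. Under this DPP,
\[
\Pr[\EQ_r=1]=\frac{\sum_{S\subseteq\{1,\dots,r\}}\det(L_S)\det(L'_S)}{\det(L+I)\det(L'+I)}.
\]
The denominator is computable in polynomial time, and the numerator is \#P-hard.

Part 3. Suppose that $q$ fixed counts determine $\first$ and that $(n+1)^q<2^{\lfloor n/2\rfloor}$. Then two distinct inputs $u$ and $v$, both supported on the odd indices below $n$, have the same counts. Removing their common true variables preserves this, so we may assume that their supports are disjoint. Let $i$ be the smallest index in either support, say in that of $u$. Now set variable $i+1$ to true in both inputs. The counts still agree. But the first true index is the odd number $i$ in one input and the even number $i+1$ in the other, a contradiction.
\end{proof}

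\begin{proof}[Proof for Corollaries~\ref{cor:inference}, \ref{cor:exch} and~\ref{cor:comm}]
For an order-insensitive query, Theorem~\ref{thm:main} gives $q=\mathrm{polylog}(n)$. Corollary~\ref{cor:inference} then follows from Proposition~\ref{prop:inference}.

For Corollary~\ref{cor:exch}, condition on the leaf that the input reaches. On a leaf of positive probability, the mass function is proportional to $\prod_i\lambda_i^{x_i}$. This is the product distribution with $\Pr(X_i=1)=\lambda_i/(1+\lambda_i)$, conditioned on the counts along the path to the leaf.

For Part 1 of Corollary~\ref{cor:comm}, the players answer each query of the plain tree by announcing their own contributions to the count. This costs at most $p\lceil\log(n+1)\rceil$ bits per query. The streaming algorithm stores the previous answers and computes one count in each pass, modulo $n+1$.

For Part 2, suppose that $f$ is $(2^L,2^{-L})$-compilable. Then $q=O(L^4\log^2n)$, and Part 1 gives $C=O(L^4\log^3n)=O(c^4C)$. This is a contradiction when $c$ is small enough.
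\end{proof}

\end{document}
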